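# Primal-Dual Power Series Algorithms of Every Fixed Order Can Be Slow For Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A primal-dual power series algorithm of order $r$ moves along the degree-$r$ Taylor polynomial of the affine scaling trajectory, or of a trajectory whose centering parameter is bounded away from 0 and 1. We prove lower bounds for these algorithms on semidefinite programs with $n\times n$ matrices. The bounds hold from a starting point on the central path, for every well-defined Monteiro–Zhang scaling, and for every sequence of common primal-dual stepsizes in $(0,1]$ that keeps the iterates interior.

For each fixed odd $r$ and $1\le L\le n^{1/10}$, reducing the duality gap by the factor $e^{-L}$ can require $(\sqrt n\,L)^{1+1/r}$ iterations without centering and $n^{(r+1)/(2r)}L$ iterations with centering, up to powers of $\log n$. Both bounds are tight up to such powers. For even $r$ we prove the weaker bounds with $2r+1$ in place of $r$. Hence no fixed order attains the $O(\sqrt n\,L)$ bound of short step methods. We also give one strictly complementary $4\times4$ program on which primal-dual affine scaling, of any order and with any fixed step fraction, converges to a non-optimal point from all central points with sufficiently large gap.

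## 1 Introduction

Consider a semidefinite program (SDP) with $n\times n$ matrices, and suppose that we start on the central path and want to reduce the duality gap by the factor $e^{-L}$. Short step methods need $O(\sqrt n\,L)$ iterations (Nesterov and Todd [11]). Methods that aim at a large reduction in each iteration have worse bounds: $O(nL)$ for long step path following (Monteiro and Zhang [8]), and $O(nL^2)$ for primal-dual affine scaling (de Klerk, Roos and Terlaky [4]).

A classical remedy from linear programming (LP) is to replace the search line by a Taylor polynomial of degree $r$, which needs no further matrix factorization. In this way Monteiro, Adler and Resende [7] obtained $O((\sqrt n\,L)^{1+1/r})$ iterations for affine scaling, and Hung and Ye [6] obtained $O(n^{(r+1)/(2r)}L)$ for path following in a wide neighborhood. These bounds reach $\sqrt n\,L$ only as $r\to\infty$. They leave open whether some fixed order, with good stepsizes, already reaches it.

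For SDP the curvature of the boundary creates an additional difficulty. Muramatsu [9] showed that primal affine scaling can converge to a non-optimal point on a $2\times2$ problem, and asked whether well-chosen starting points or variable stepsizes could restore convergence. Qian, Liao and Sun [14] later gave a convergent stepsize rule. Muramatsu and Vanderbei [10] extended the failure to several first order primal-dual directions, although the Nesterov–Todd (NT) direction succeeds on their example.

Among the known lower bounds, the closest to ours is that of Todd and Ye [15]: first order long step primal-dual methods for LP can need about $n^{1/3}$ iterations to reduce the gap by a constant factor. Powell [13] obtained a lower bound linear in $n$ for Karmarkar's algorithm. The bounds of Deza, Nematollahi and Terlaky [5] and of Allamigeon, Gaubert and Vandame [2] apply to short step methods too, so they cannot exceed $O(\sqrt n\,L)$. We know of no earlier lower bound above $\sqrt n\,L$ for power series algorithms of order $r\ge2$.

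In this paper we allow the primal-dual algorithm a central starting point, arbitrary common stepsizes and any fixed order. Put $\Lambda=L$ for affine scaling, and $\Lambda=1$ when the centering parameters stay in a compact subinterval of $(0,1)$. Put $r^*=r$ for odd $r$ and $r^*=2r+1$ for even $r$. Our main result (Theorem 10) gives, for large $n$ and $1\le L\le n^{1/10}$, an SDP on which the algorithm needs at least
$$L\sqrt n\,(\Lambda\sqrt n)^{1/r^*}\big/(\log n)^{O(1)}$$
iterations. No neighborhood is imposed on the iterates. The upper bound $O(L\sqrt n(\Lambda\sqrt n)^{1/r})$ carries over from LP (Theorem 1), so the exponents are exact for every odd order. For a constant reduction of the gap, the exponents of $n$ are as follows.

| order $r$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| lower bound | 1 | 3/5 | 2/3 | 5/9 | 3/5 |
| upper bound | 1 | 3/4 | 2/3 | 5/8 | 3/5 |

Two small examples give further results for every order. The long step rule of [9] can fail from the central path (Theorem 3). The exponent $1+1/r$ of $L$ for affine scaling cannot be improved, even for $n=3$ (Theorem 5).

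The main example is assembled from copies of Muramatsu's $2\times2$ block, whose boundary is a hyperbola. Such a block computes a rounded absolute value. Composing these blocks makes the trajectory oscillate rapidly; the idea of repeated folding comes from Ben-Tal and Nemirovski [3]. A further family of blocks turns the oscillation into a truncation error that consumes a small reserve of complementarity, whatever stepsizes are used.

Section 2 defines the algorithm and proves the upper bound. Section 3 introduces our class of programs and the two small examples. Section 4 contains the main example, and Section 5 some concluding remarks.

## 2 The Power Series Algorithm for SDP

Let $C,A_1,\dots,A_m$ be real symmetric $n\times n$ matrices, with the $A_i$ linearly independent, and write $C\bullet X=\operatorname{tr}(CX)$. We consider
$$\min\ C\bullet X\quad\text{subject to}\quad A_i\bullet X=b_i\ (i=1,\dots,m),\quad X\succeq0,\tag{1}$$
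and its dual
$$\max\ b^tu\quad\text{subject to}\quad S+\sum_iu_iA_i=C,\quad S\succeq0.\tag{2}$$
Let $\mathcal L$ be the space of symmetric matrices orthogonal to all $A_i$. For an interior feasible pair $(X,S)$ put $\mu=X\bullet S/n$. The pair is *central* if $XS=\mu I$.

For a function $f$ analytic at 0, we denote by $f_{[j]}$ its $j$th Taylor coefficient and by $Tf$ its Taylor polynomial of degree $r$. For an invertible matrix $P$, let $H_P(M)$ be the symmetric part of $PMP^{-1}$. Given $\sigma\in[0,1)$, consider the trajectory through $(X,S)$ defined by
$$X(\alpha)\in X+\mathcal L,\quad S(\alpha)\in S+\mathcal L^\perp,\quad H_P(X(\alpha)S(\alpha))=(1-\alpha)H_P(XS)+\alpha\sigma\mu I.\tag{3}$$
Its coefficients $X_{[j]}\in\mathcal L$ and $S_{[j]}\in\mathcal L^\perp$ satisfy
$$H_P(X_{[j]}S+XS_{[j]})=\begin{cases}\sigma\mu I-H_P(XS),&j=1,\\-\sum_{i=1}^{j-1}H_P(X_{[i]}S_{[j-i]}),&j\ge2.\end{cases}\tag{4}$$
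We call $P$ *admissible* if this linear system is nonsingular. This is the case whenever $PXSP^{-1}$ is symmetric [8]. That covers the NT and HKM scalings, and also the AHO scaling $P=I$ when $X$ and $S$ commute, as they will in our examples.

An iteration of the *algorithm of order $r$* chooses $\sigma_k$, an admissible $P_k$ and $\alpha_k\in(0,1]$, and sets
$$X_{k+1}=TX(\alpha_k),\qquad S_{k+1}=TS(\alpha_k).$$
The only other requirement on $\alpha_k$ is that both matrices be positive definite. Taking traces in (4) gives
$$\mu_{k+1}=(1-\alpha_k+\alpha_k\sigma_k)\mu_k .$$

Let $L\ge1$, and let $N$ be the first $k$ with $\mu_k\le e^{-L}\mu_0$, or $N=\infty$ if there is none. We treat two versions together.

- In the *affine scaling version*, $\sigma_k=0$. We put $\sigma_+=0$ and $\Lambda=L$.
- In the *centered version*, $\sigma_k\in[\sigma_-,\sigma_+]$ for fixed $0<\sigma_-\le\sigma_+<1$. We put $\Lambda=1$.

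Implied constants depend only on $r$ and $\sigma_\pm$. The number $\beta_k=\alpha_k\sigma_k\mu_k/\mu_{k+1}$ satisfies $1-\beta_k=(1-\alpha_k)\mu_k/\mu_{k+1}$ and $\sigma_k\alpha_k\le\beta_k\le\alpha_k$. Since $(1-\sigma_+)\alpha_k\le\log(\mu_k/\mu_{k+1})$, we have
$$\sum_{k<N}\alpha_k=O(L),\qquad 1+\sum_{k<N}\beta_k=O(L/\Lambda).\tag{5}$$

The following upper bound adapts the argument of [7] to SDP.

**Theorem 1** *Start from a central pair, and use the NT scaling with the constant stepsize $\alpha=c\,n^{-1/2}(\Lambda\sqrt n)^{-1/r}$, where $c>0$ is a sufficiently small constant. Then the first $N$ iterations are well defined, and $N=O(L\sqrt n\,(\Lambda\sqrt n)^{1/r})$.*

*Proof:* Let $d_k$ be the Euclidean norm of the vector of eigenvalues of $X_kS_k/\mu_k-I$. Suppose that $d_k\le1/2$, and normalize $\mu_k=1$. The NT scaling $X\mapsto PXP^t$, $S\mapsto P^{-t}SP^{-1}$ sends $X_k$ and $S_k$ to the same matrix $U\succeq I/\sqrt2$.

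In the scaled variables, the left hand side of (4) is the symmetric part of $U(X_{[j]}+S_{[j]})$. Since $X_{[j]}\bullet S_{[j]}=0$, induction on $j$ shows that both coefficients have Frobenius norm $O(n^{j/2})$ for $j\le r$. Hence the new iterates are positive definite for small $c$. The symmetric part of their product is
$$\mu_{k+1}I+(1-\alpha)(U^2-I)+O((\alpha\sqrt n)^{r+1}).$$
For a real matrix $M$, $\operatorname{tr}M^2$ is at most the squared Frobenius norm of the symmetric part of $M$. Therefore
$$d_{k+1}\le(1-\beta_k)d_k+O(c^r\alpha/\Lambda).$$
For small $c$ this keeps $d_k\le1/2$ for all $k\le N$, by (5) in the affine scaling version and by $\beta_k\ge\sigma_-\alpha$ in the centered version. Finally, $N\alpha=O(L)$ by (5). □

## 3 Two Small Examples

All our programs have the form
$$X(x)=\operatorname{diag}\big(wI_{n_w},\ (X_B(x))_B\big)\succeq0,$$
where $w$ is one coordinate of the vector $x$, $n_w\ge0$, and each $X_B(x)$ is a symmetric $2\times2$ matrix affine in $x$. Put $q_B(x)=\det X_B(x)$, and let $Q_B$ be the homogeneous quadratic part of $q_B$. We call the family *balanced* if
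$$\tfrac12n_ww^2+\sum_BQ_B\equiv0.\tag{6}$$
Let $X^\sharp$ be obtained from $X$ by replacing each block $X_B$ by its adjugate and leaving $wI_{n_w}$ unchanged. This operation is linear and self-adjoint, and it preserves positive semidefiniteness. Moreover,
$$X(x)X(x)^\sharp=\operatorname{diag}\big(w^2I_{n_w},\ (q_BI_2)_B\big).\tag{7}$$
Given $x^0$ with $X(x^0)\succ0$, we associate with a balanced family the program (1) whose affine space is $\{X(x)\}$ and whose cost matrix is $C=X(x^0)^\sharp$.

The truncation errors will be expressed by the polynomials
$$E[f,g](\alpha)=\big(Tf\cdot Tg-T(fg)\big)(\alpha)=\sum_{\substack{1\le i,j\le r\\ i+j>r}}f_{[i]}g_{[j]}\alpha^{i+j},\qquad E[f]=E[f,f].$$

**Proposition 2** *Consider a balanced family.*

(a) *If $X(x)\succeq0$, then $X(x)^\sharp$ is dual feasible. Also, $X(x)\bullet X(x)^\sharp-2C\bullet X(x)$ is constant.*

(b) *Suppose that the current iterate is $(X(x),X(x)^\sharp)$. Let $x(\alpha)$ be an analytic curve through $x$ along which*
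$$q_B(x(\alpha))=(1-\alpha)q_B(x)+\alpha\sigma\mu\tag{8}$$
*for all $B$, and along which $w^2$ obeys the same law if $n_w>0$. Then for every admissible $P$ the next iterate is $(X(x^+),X(x^+)^\sharp)$ with $x^+=Tx(\alpha)$, and*
$$q_B(x^+)=(1-\alpha)q_B(x)+\alpha\sigma\mu+e_B.\tag{9}$$
*The error $e_B$ depends linearly on $Q_B$. If $Q_B$ is the quadratic part of $f^2$ for an affine function $f$, then $e_B=E[f(x(\cdot))](\alpha)$.*

*Proof:* Condition (6) says that $H\bullet H^\sharp=0$ for all $H\in\mathcal L$. Polarization gives $\mathcal L^\sharp\subset\mathcal L^\perp$, and (a) follows.

By (7) and (8), the pair $(X(x(\alpha)),X(x(\alpha))^\sharp)$ satisfies (3) even before $H_P$ is applied. So its Taylor coefficients are the unique solutions of (4). The polynomials $q_B(Tx(\alpha))$ and $q_B(x(\alpha))$ agree up to degree $r$. The remaining terms of the first are
$$e_B=\sum_{i,j\le r,\ i+j>r}Q_B(x_{[i]},x_{[j]})\,\alpha^{i+j},$$
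where $Q_B(\cdot,\cdot)$ is the bilinear form of $Q_B$. □

Note that (9) is a polynomial identity. It remains valid when $\alpha$ exceeds the radius of convergence of $x(\alpha)$.

All Taylor coefficients of $\sqrt{1-s}$ other than the constant term are negative. Hence $\psi=E[\sqrt{1-\cdot}\,]$ is a polynomial of degree $2r$ with nonnegative coefficients. For some $c_0>0$ and all $s\in[0,1]$ we have
$$\psi(s)\ge c_0s^{r+1},\qquad \sqrt{1-s}\le(T\sqrt{1-\cdot}\,)(s)\le1.\tag{10}$$

Our first example is
$$\min\ z\quad\text{subject to}\quad\begin{pmatrix}w&1\\1&w\end{pmatrix}\succeq0,\quad\begin{pmatrix}1&w\\w&z\end{pmatrix}\succeq0.\tag{11}$$
Here $n_w=0$, $q_1=w^2-1$ and $q_2=z-w^2$, so the family is balanced. We have $X\bullet X^\sharp=2(z-1)$, so the associated objective is indeed $z$ up to a constant. At $w=z=1$ the pair $(X,X^\sharp)$ is optimal and strictly complementary.

**Theorem 3** *Let $r\ge1$ and $0<\tau<1$. Apply the affine scaling version to (11) with $\alpha_k=\tau\bar\alpha_k$, where $\bar\alpha_k$ is the first parameter at which the Taylor arc meets the boundary. If the starting pair is central and $\mu_0$ is sufficiently large in terms of $r$ and $\tau$, then the primal and dual iterates both converge to non-optimal points.*

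*Proof:* The curve (8) has $w(\alpha)=w\sqrt{1-a\alpha}$ with $a=q_1/w^2$. By (9), the ratio $\rho=q_2/\mu$ satisfies
$$\rho_{k+1}=\rho_k-\Psi_k(\alpha_k),\qquad\Psi_k(\alpha)=\frac{w_k^2}{\mu_k}\,\frac{\psi(a_k\alpha)}{1-\alpha}.$$
Thus $\rho_k\le1$, and $q_1\ge\mu$ because $q_1+q_2=2\mu$. By (10), the first block stays positive definite for $\alpha<1$. Hence $\bar\alpha_k$ is the root in $(0,1)$ of $\Psi_k=\rho_k$.

As long as $\mu_k\ge1$, we have $a_k\ge1/2$, and so
$$c_0\,\frac{(\bar\alpha_k/2)^{r+1}}{1-\bar\alpha_k}\le\rho_k\le1 .$$
This gives $\bar\alpha_k=O(\rho_k^{1/(r+1)})$, and $\bar\alpha_k\le\alpha^*$ for some $\alpha^*<1$ depending only on $r$. It follows that $\Psi_k(\tau\bar\alpha_k)\ge\tau^{2r}(1-\alpha^*)\rho_k$.

As in [9], $\rho_k$ therefore decays geometrically, and the stepsizes have a bounded sum. More precisely, $\log(\mu_0/\mu_{k+1})\le M$ with $M$ depending only on $r$ and $\tau$. If $\mu_0\ge e^M$, induction shows that $\mu_k\ge1$ for all $k$.

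The sequences $w_k$ and $z_k=1+2\mu_k$ are nonincreasing and bounded below, so the iterates converge. The primal and dual errors both equal $2\mu_k\ge2$. □

The other examples have $n_w>0$ and are built successively from two kinds of blocks. Let $d$ be an affine function of the variables already present.

- A *sink* with input $d$ adds a variable $z$ and the block $\begin{pmatrix}1&d\\d&z\end{pmatrix}$. Its determinant is $z-d^2$.
- A *fold* with input $d$, width $\delta>0$ and weight $c>0$ adds a variable $y$ and the block $\sqrt c\begin{pmatrix}y+d&\delta w\\\delta w&y-d\end{pmatrix}$.

A fold is a homogeneous form of the block in [9]. At an interior point its variable satisfies
$$y=\sqrt{d^2+\delta^2w^2+q_B/c}.\tag{12}$$
The values of $w$ and of the $q_B$ determine the other variables one after another. Hence the curve required in Proposition 2 always exists. We start these programs at the central pair given by $w=1$ and $q_B=1$ for all $B$.

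**Proposition 4** *Consider a balanced family with $n_w>0$ and with $p$ blocks, each a fold or a sink. At every iterate,*
$$\mu\le w^2\le\min(1,\ n\mu/n_w),\qquad\sum_Bq_B\le p\mu,$$
*and $w(\alpha)=w\sqrt{1-a\alpha}$ with $1-\sigma\le a\le1$.*

*Proof:* The formula for $w(\alpha)$ holds with $a=1-\sigma\mu/w^2$. If $w^2\ge\mu$, then $a\in[1-\sigma,1]$, and (10) gives $w^2\ge(w^+)^2\ge w(\alpha)^2\ge\mu^+$. Induction gives $\mu\le w^2\le1$. The other inequalities follow from $n\mu=n_ww^2+2\sum_Bq_B$. □

**Theorem 5** *Let $n\ge3$. Take $n_w=n-2$ and one sink with input $\sqrt{n_w/2}\,w$. For every $r\ge1$ and $L\ge1$, both versions have $N=\Omega(L\,(\Lambda n)^{1/r})$, whatever the stepsizes.*

*Proof:* We may assume that $N$ is finite. The family is balanced. Let $q$ be the determinant of the sink, and put $\rho=q/\mu$ and $\lambda_k=\log(\mu_k/\mu_{k+1})$. By (9), (10) and Proposition 4,
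$$0<\rho_{k+1}\le\rho_k+\beta_k-\tfrac12n_wc_0\,e^{\lambda_k}(1-e^{-\lambda_k})^{r+1}.$$
On $(0,\infty)$ we have $e^\lambda(1-e^{-\lambda})^{r+1}=\Omega(\lambda^{r+1})$. Summing and using (5), we get $\sum_{k<N}\lambda_k^{r+1}=O(L/(\Lambda n))$. Hölder's inequality gives $L^{r+1}\le N^r\sum_{k<N}\lambda_k^{r+1}$, and the theorem follows. □

For $r=1$, this matches Theorem 1 for all $n\ge3$ and $L\ge1$. For $r\ge2$, the trajectory of this example is too smooth to give an exponent of $n$ above $1/2$.

## 4 The Main Example

Throughout this section $r\ge2$, $1\le L\le n^{1/10}$, and $n$ is sufficiently large. Let $\bar r$ be the least even integer greater than $r$, so that $4\le\bar r\le2r$. The notation $\tilde O$ hides a power of $\log n$ that depends only on $r$ and $\sigma_\pm$.

We need two facts about the function (12). The first says that a chain of folds behaves like a chain of absolute values, while remaining analytic on a disc that does not shrink along the chain.

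**Proposition 6** *Let $K\ge1$, let $\ell\ge1$ be an integer, let $0<\delta\le1/(2\ell)$, and put $\varrho=\delta/(2K+2)$. Let $\zeta_0,\pi_1,\dots,\pi_\ell$ be analytic on $|\alpha|\le\varrho$ and real for real $\alpha$, with*
$$|\operatorname{Im}\zeta_0(\alpha)|\le K|\alpha|,\qquad\delta^2\le\pi_j(0)\le2\delta^2,\qquad|\pi_j(\alpha)-\pi_j(0)|\le2\delta^2|\alpha|.$$
*For real numbers $b_1,\dots,b_\ell$, define*
$$\zeta_j=\sqrt{(\zeta_{j-1}-b_j)^2+\pi_j},\qquad\bar\zeta_0=\zeta_0(0),\qquad\bar\zeta_j=|\bar\zeta_{j-1}-b_j|.$$

(a) *The function $\zeta_\ell$ is analytic on the disc, and $|(\zeta_\ell)_{[k]}|\le(2K+2)\varrho^{1-k}$ for $k\ge1$.*

(b) *$|\zeta_j(0)-\bar\zeta_j|\le2j\delta$ for all $j$.*

(c) *If $\bar\zeta_j\ge100\ell\delta$ for $j=1,\dots,\ell$, then $|\zeta_\ell'(0)|\ge\frac{48}{49}|\zeta_0'(0)|-\ell\delta$.*

*Proof:* We show by induction that $|\operatorname{Im}\zeta_j|\le(K+2j\delta)|\alpha|$, a quantity which is at most $\delta/2$. Put $d=\zeta_{j-1}-b_j$. Since $\operatorname{Re}\pi_j\ge\delta^2/2$, we have
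$$\operatorname{Re}(d^2+\pi_j)\ge(\operatorname{Re}d)^2+\delta^2/4 .$$
So the principal square root is analytic, and $\operatorname{Re}\zeta_j\ge\max(|\operatorname{Re}d|,\delta/2)$. Hence
$$|\operatorname{Im}\zeta_j|=\frac{|2\operatorname{Re}d\,\operatorname{Im}d+\operatorname{Im}\pi_j|}{2\operatorname{Re}\zeta_j}\le|\operatorname{Im}\zeta_{j-1}|+2\delta|\alpha|,$$
which completes the induction. Part (a) now follows from the estimate $|f_{[k]}|\le2\varrho^{-k}\max_{|\alpha|=\varrho}|\operatorname{Im}f|$, valid for $k\ge1$.

Part (b) holds because $0\le\zeta_j(0)-|d(0)|\le2\delta$ and the absolute value is 1-Lipschitz.

For (c), at $\alpha=0$ we have $\zeta_j'=(d/\zeta_j)\zeta_{j-1}'+\pi_j'/(2\zeta_j)$. The last term has absolute value at most $\delta$. By (b), $|d|\ge98\ell\delta$, so $|d|/\zeta_j\ge1-1/(49\ell)$. Iterating over $j$ gives (c). □

The second fact is the key to the lower bound. A fixed linear combination of the errors of parallel folds measures the speed of their common input, for all stepsizes at once. We call such a family a *comb*.

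**Proposition 7** *There is a constant $C_0$, depending only on $r$, with the following property. If $2\le D=O(\log n)$, there are $H=\tilde O(1)$ triples $(b_B,t_B,\gamma_B)$, with $1\le t_B\le2$ and $|b_B|,|\gamma_B|=\tilde O(1)$, such that*
$$\begin{aligned}\sum_B\gamma_B\Big(E\big[\sqrt{(\xi-b_B)^2+t_B^2}\,\big]-E[\xi]\Big)(s)\le{}&-(\xi_{[1]}s)^{\bar r}-(\xi_{[1]}s)^{2r}\\&+C_0\kappa\,(s^{\bar r}+s^{2r})+\tfrac1n(s^{r+1}+s^{2r}).\end{aligned}$$
*This holds for all $s\ge0$ and all real analytic $\xi$ with $|\xi_{[0]}|\le D$, $|\xi_{[1]}|\le20$ and $|\xi_{[k]}|\le\kappa\le1$ for $2\le k\le r$.*

*Proof:* Let $f(x)=\sqrt{1+x^2}$. For $1\le i,j\le r$ put $\phi_{ij}=f^{(i)}f^{(j)}$, except that $\phi_{11}=(f')^2-1$. Each $\phi_{ij}$ is a polynomial divided by $(1+x^2)^{i+j-1}$, and it is $O(x^{-2})$ at infinity. Expanding in powers of $\hat\xi=\xi-\xi_{[0]}$, we get
$$E\big[\sqrt{(\xi-b)^2+t^2}\,\big]-E[\xi]=\sum_{i,j=1}^r\frac{t^{2-i-j}}{i!\,j!}\,\phi_{ij}\Big(\frac{\xi_{[0]}-b}{t}\Big)\,E[\hat\xi^i,\hat\xi^j].\tag{13}$$
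The polynomial $E[\hat\xi^i,\hat\xi^j]$ has bounded coefficients, and its terms have degrees between $\max(r+1,i+j)$ and $2r$. If $i+j>r$, then
$$E[\hat\xi^i,\hat\xi^j](s)=(\xi_{[1]}s)^{i+j}+O(\kappa)(s^{i+j}+s^{2r}).\tag{14}$$

We first use a continuum of positions $b$. Integrating (13) over $b\in\mathbb R$ replaces $t^{2-i-j}\phi_{ij}(\cdot)$ by $t^{3-i-j}\int\phi_{ij}$. Put
$$Z_k=\sum_{1\le i,j\le r,\ i+j=k}\frac1{i!\,j!}\int\phi_{ij}.$$
Clearly $Z_{2r}>0$. Write $\bar r=2l$, where $l\ge2$. For $i+j=2l$, integration by parts gives $\int\phi_{ij}=(-1)^{l-i}\int(f^{(l)})^2$. Moreover,
$$\sum_{i=2l-r}^{r}(-1)^i\binom{2l}i=\begin{cases}-2,&r\text{ odd},\\4l-2,&r\text{ even}.\end{cases}$$
Hence $Z_{\bar r}\ne0$.

We can therefore choose $M_2,\dots,M_{2r}$, all zero except $M_{\bar r}$ and $M_{2r}$, so that $\sum_kM_kZ_kz^k=-z^{\bar r}-z^{2r}$. Fix $2r-1$ distinct widths $t\in[1,2]$. A Vandermonde system gives numbers $\lambda_t$ with $\sum_t\lambda_tt^{3-k}=M_k$ for $2\le k\le2r$. By (14), the corresponding combination of the integrals of (13) is
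$$-(\xi_{[1]}s)^{\bar r}-(\xi_{[1]}s)^{2r}+O(\kappa)(s^{\bar r}+s^{2r}),$$
with a constant that depends only on $r$.

It remains to discretize the integrals. Put $x=\xi_{[0]}$ and substitute $b=\tan\vartheta$. The integrand $\phi_{ij}((x-\tan\vartheta)/t)/\cos^2\vartheta$ is $\pi$-periodic. It equals a trigonometric polynomial of bounded degree, with coefficients of size $D^{O(1)}$, divided by $\Delta^{i+j-1}$, where
$$\Delta(\vartheta)=(x\cos\vartheta-\sin\vartheta)^2+t^2\cos^2\vartheta .$$
On the real line $\Delta\ge1/(D^2+2)$, and $\Delta'=O(D^2)$ for $|\operatorname{Im}\vartheta|\le1$. So the integrand is analytic and bounded by $D^{O(1)}$ in a strip of half-width $\Omega(D^{-4})$.

If a $\pi$-periodic function is analytic and bounded by $M$ in $|\operatorname{Im}\vartheta|<a$, then the trapezoidal rule with $K$ equally spaced nodes has error at most $2\pi M/(e^{2aK}-1)$ [16]. Take as nodes the midpoints of $K=\lceil D^4\log^2n\rceil$ equal subintervals of $(-\pi/2,\pi/2)$. The errors are then at most $n^{-2}$, uniformly for $|x|\le D$. The positions $b=\tan\vartheta$ and the coefficients $\gamma=\lambda_t\pi(1+b^2)/K$ are $O(K)$. These triples have the required property. □

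### The program

We first fix the parameters. Put
$$c_1=\tfrac12\big((1-\sigma_+)/4\big)^{2r},\qquad R=\max(400,\ 1600\,C_0/c_1),\qquad D=402R\log_2n,$$
and take the comb of Proposition 7 for this $D$. Put
$$A=n/36,\qquad I=\lceil L\rceil+1,\qquad\theta=(1-\sigma_+)/(800I).$$
For a constant $C_1$, let
$$h_*=\begin{cases}(\log n)^{C_1},&r\text{ odd},\\(\log n)^{C_1}(\Lambda\sqrt n)^{2/(2r+1)},&r\text{ even}.\end{cases}$$
The powers of $\log n$ hidden in $\tilde O$ below do not depend on $C_1$, and we take $C_1$ large compared with them. Finally, let $J$ be the largest integer for which the numbers
$$V=\frac{2^{-J}}{400J},\qquad v=\frac VR,\qquad h=nv^2$$
satisfy $h\ge h_*$. Since $(\Lambda\sqrt n)^{2/(2r+1)}\le n^{0.24}$, we have
$$h_*\le h\le16h_*\le n^{1/4},\qquad J\le\log_2n,\qquad vL\le1/h,\qquad V\le\theta.\tag{15}$$

The program has the following blocks.

1. *Two coarse chains*, one for each $W\in\{1,3/2\}$. Put $W_i=2^{i-I}W$. The chain has $I$ folds of width $\theta$ and weight $A$, with variables $y_1,\dots,y_I$ and inputs
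$$w-W_1,\quad y_1-W_2/2,\quad\dots,\quad y_{I-1}-W_I/2.$$
Its output is $g=y_I-W_I/3$.
2. *Four fine chains*, one for each output $g$ and each $b_0\in\{\frac12,\frac12+2^{-J-1}\}$. Put $y_0=g+b_0w$. The chain has $J$ folds of width $V$, with its own variables $y_1,\dots,y_J$ and inputs $y_{j-1}-2^{-j}w$. The weights are $A_j=\frac A4\prod_{i=1}^j(1-2^{-i})\ge A/16$.
3. *Four combs*, one for each fine chain. Each has $H$ folds with inputs $y_J-vb_Bw$, widths $vt_B$ and weight $c_*=A/(32H)$.
4. *Sinks*, $3+4J+4H$ in number, whose inputs are chosen below.

There are $\tilde O(L)$ blocks in all. We choose $n_w$ so that the matrices have order $n$. Then $n_w\ge n/2$.

We now balance the family. In this paragraph, $g$ and $y_0$ stand for their linear parts. The forms $Q_B$ of a coarse chain sum to $Ag^2-A(1+I\theta^2)w^2$. For $0<b<1$ we have $(y-bw)^2\le y^2/(1-b)+bw^2$, so the forms of a fine chain sum to at least
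$$\tfrac A{16}y_J^2-\tfrac A4y_0^2-\tfrac A4(1+JV^2)w^2\ \ge\ \tfrac A{16}y_J^2-\tfrac A2g^2-Aw^2 .$$
The forms of a comb sum to at least $-\frac A{16}y_J^2-\frac A{32}w^2$. Since $n_w/2\ge9A$, the form $\frac12n_ww^2+\sum_{\text{folds}}Q_B$ is positive semidefinite. It involves only $w$, the two outputs $g_1,g_2$, and the $4J+4H$ variables of the fine chains and combs. Write it as a sum of $3+4J+4H$ squares of linear forms, and take these as the inputs of the sinks. Then (6) holds.

We call the blocks of types 2, 3 and 4 *inner*. By (6),
$$\sum_{B\text{ inner}}Q_B=-A(g_1^2+g_2^2)-A'w^2,\qquad A'=\tfrac12n_w-2A(1+I\theta^2)\ge0,\tag{16}$$
where again only the linear parts of $g_1,g_2$ are meant. Put $\gamma_B=0$ for inner blocks outside the combs, and define
$$\Gamma=1+\max_B|\gamma_B|,\qquad\Phi=\frac1\mu\sum_{B\text{ inner}}(\Gamma+\gamma_B)\,q_B .$$
At every iterate, $0<q_B\le\Phi\mu$ for all inner $B$. The initial value satisfies $1\le\Phi_0=\tilde O(1)$.

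### The lower bound

The next proposition shows that at least one comb always has a rapidly moving input.

**Proposition 8** *Consider an iterate with $\mu>e^{-L}$ and $\Phi\le2\Phi_0$. For each fine chain define, along the curve (8),*
$$\xi(s)=\frac{y_J(vs)}{v\,w(vs)}.$$
*Then $|\xi_{[0]}|\le D$, $|\xi_{[1]}|\le20$, and $|\xi_{[k]}|\le400/R$ for $k\ge2$. At least one of the four chains has $|\xi_{[1]}|\ge(1-\sigma_+)/4$.*

*Proof:* Variables written without an argument denote their current values. For each fold of a chain, with weight $c$ and width $\delta$, we have
$$\max(q_B,\mu)/(cw^2)\le\delta^2.\tag{17}$$
Indeed, for coarse folds the left hand side is $\tilde O(L/n)\le\theta^2$ by Proposition 4. For fine folds it is $\tilde O(1/n)\le h/n\le V^2$.

Consider a coarse chain. We apply Proposition 6 with $K=1$, $\delta=\theta$, $\zeta_0=\sqrt{1-a\alpha}$ and $\zeta_j=y_j(\alpha)/w$. By (12), $\pi_j=\theta^2(1-a\alpha)+q_B(x(\alpha))/(Aw^2)$, and (17) gives the hypotheses.

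Since $e^{-L/2}<w\le1$, there is an $i$ with $W_i/2<w\le W_i$. The number $u=2W_i/3-w$ satisfies $|u|\le w/3$. Induction on $j$ gives
$$w\bar\zeta_j=|w-W_j|\quad(1\le j\le i),\qquad w\bar\zeta_j=W_j/3+(-1)^{j-i}u\quad(j\ge i).\tag{18}$$
Parts (b) and (a) of Proposition 6 therefore give
$$|g|\le0.34\,w,\qquad|g_{[k]}|\le4w(\theta/4)^{1-k}\quad(k\ge1).\tag{19}$$

Two numbers $W_j$ belonging to different coarse chains differ by a factor of at least $4/3$. So they cannot both lie within $w/8$ of $w$. By (18), one of the two chains has $\bar\zeta_j\ge1/8\ge100I\theta$ for all $j$. For this chain, part (c) gives $|g'(0)|\ge0.48\,aw$.

Now consider a fine chain, and put $\eta_j(\alpha)=y_j(\alpha)/w(\alpha)$. By (19), $\eta_0(0)\in[0,1]$, and $|\eta_0(\alpha)-\eta_0(0)|\le9|\alpha|$ for $|\alpha|\le\theta/8$. We apply Proposition 6 to the $\eta_j$ with $K=9$, $\delta=V$, $b_j=2^{-j}$ and
$$\pi_j=V^2+\frac{q_B(x(\alpha))}{A_jw(\alpha)^2}.$$
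The hypotheses on $\pi_j$ again follow from (17). Induction gives $\bar\eta_j\le2^{-j}$, so $\eta_J(0)\le2^{-J}+2JV\le Dv$. Part (a) gives $|\xi_{[k]}|\le20(20/R)^{k-1}$ for $k\ge1$. This proves the upper bounds.

The two fine chains fed by the coarse chain selected above have
$$|\eta_0'(0)|\ge0.48a-0.17a\ge0.3a .$$
For one of them, the distance from $\eta_0(0)$ to $2^{-J}\mathbb Z$ is at least $2^{-J}/4=100JV$. Since $\bar\eta_j\in\pm\eta_0(0)+2^{-J}\mathbb Z$, part (c) applies to that chain. It gives
$$|\xi_{[1]}|=|\eta_J'(0)|\ge0.29a-JV\ge(1-\sigma_+)/4.\qquad\square$$

**Proposition 9** *Consider an iterate with $\mu>e^{-L}$ and $\Phi\le2\Phi_0$. For every permitted stepsize $\alpha$, the next iterate satisfies*
$$\Phi^+\le(1-\beta)\Phi+\beta\Phi_0-\tfrac12c_1c_*v^2\Big(\frac\alpha v\Big)^{\bar r}+\frac{\alpha}{\Lambda\log n}.\tag{20}$$

*Proof:* By (9),
$$\Phi^+=(1-\beta)\Phi+\beta\Phi_0+\frac1{\mu^+}\sum_{B\text{ inner}}(\Gamma+\gamma_B)e_B .$$
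Put $s=\alpha/v$. Since $E[w]\ge0$, relations (16) and (19) give
$$\sum_{B\text{ inner}}e_B\le A\big(|E[g_1]|+|E[g_2]|\big)=O(Aw^2v^2)\,\frac v\theta\,(s^{r+1}+s^{2r}).\tag{21}$$
By (15), $v/\theta=O(1/h)$.

For a fold of a comb, put $\omega(s)=w(vs)/w$ and $\chi(s)=q_B(x(vs))/(c_*v^2w(vs)^2)$. By (12),
$$e_B=c_*v^2w^2\Big(E\big[\omega\sqrt{(\xi-b_B)^2+t_B^2+\chi}\,\big]-E[\omega(\xi-b_B)]-t_B^2E[\omega]\Big)(s).$$
The Taylor coefficients of $\omega-1$ and of $\chi$ up to order $r$ are $\tilde O(1/h)$, and those of $\xi-b_B$ are $\tilde O(1)$. The radicand at $s=0$ stays at least 1 when $\chi$ is scaled down to zero. By the mean value theorem, replacing $\omega$ by 1 and $\chi$ by 0 changes each coefficient of the polynomial in parentheses by $\tilde O(1/h)$.

After this replacement, Propositions 7 and 8 apply to each comb with $\kappa=400/R$. The exponents $\bar r$ and $2r$ are even, so the leading terms are nonpositive for all four combs. For one comb they are at most $-2c_1(s^{\bar r}+s^{2r})$. Also $4C_0\kappa\le c_1$. Together with (21), this gives
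$$\sum_{B\text{ inner}}(\Gamma+\gamma_B)e_B\le c_*v^2w^2\Big(-c_1(s^{\bar r}+s^{2r})+\epsilon\,(s^{r+1}+s^{2r})\Big)\tag{22}$$
for some $\epsilon=\tilde O(1/h)$. For large $C_1$ we have $\epsilon\le c_1/2$.

If $r$ is odd, or if $s\ge2\epsilon/c_1$, the last factor in (22) is at most $-c_1s^{\bar r}/2$. Then (20) follows from $w^2\ge\mu^+$.

In the remaining case, $r$ is even and $s<2\epsilon/c_1\le1$. Then $\alpha\le1/2$ and $w^2\le2\mu\le4\mu^+$. The term $\epsilon s^{r+1}$ adds to $\Phi^+$ at most
$$4c_*v^2\,\epsilon\,(2\epsilon/c_1)^r\,\frac\alpha v=\tilde O\big(\sqrt n\,h^{-r-1/2}\big)\,\alpha .$$
By the choice of $h_*$, this is at most $\alpha/(\Lambda\log n)$. □

**Theorem 10** *Fix $r\ge1$ and one of the two versions of the algorithm. Put $r^*=r$ if $r$ is odd and $r^*=2r+1$ if $r$ is even. There is a constant $C_2$ with the following property. For all sufficiently large $n$ and all $1\le L\le n^{1/10}$, there are an SDP with $n\times n$ matrices and a central starting pair such that*
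$$N\ \ge\ \frac{L\sqrt n\,(\Lambda\sqrt n)^{1/r^*}}{(\log n)^{C_2}}$$
*for every permitted choice of the scalings $P_k$, the centering parameters $\sigma_k$ and the stepsizes $\alpha_k$.*

*Proof:* For $r=1$ this follows from Theorem 5. For $r\ge2$ we use the program above, and we may assume that $N$ is finite.

We first show by induction that $\Phi_k\le2\Phi_0$ for $k\le N$. In the affine scaling version, (20) and (5) give $\Phi_k\le\Phi_0+O(1/\log n)$. In the centered version $\beta_k\ge\sigma_-\alpha_k$, so
$$\Phi_{k+1}\le2\Phi_0-\sigma_-\alpha_k\Phi_0+\alpha_k/\log n\le2\Phi_0 .$$
Thus (20) holds for all $k<N$.

Put $s_k=\alpha_k/v$, and note that $c_*v^2=h/(1152H)$. Summing (20) and using (5) and $\Phi_N>0$, we obtain
$$\sum_{k<N}s_k^{\bar r}=\tilde O\Big(\frac L{\Lambda h}\Big).$$
A single application of (20) also gives $s_k=\tilde O(1)$, so $\alpha_k\le1/2$. Hence $\log(\mu_k/\mu_{k+1})\le2\alpha_k$, and $\sum_{k<N}s_k\ge L/(2v)$. By Hölder's inequality,
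$$N\ \ge\ \frac1{\tilde O(1)}\,\frac Lv\Big(\frac{\Lambda h}v\Big)^{1/(\bar r-1)}=\frac{L\sqrt n}{\tilde O(1)\,\sqrt h}\,\big(\Lambda\sqrt{nh}\big)^{1/(\bar r-1)}.$$

If $r$ is odd, then $\bar r-1=r$ and $h$ is bounded by a power of $\log n$, which gives the claim. If $r$ is even, then $\bar r-1=r+1$, and $\Lambda\sqrt{nh}$ equals $h^{r+1}$ up to a power of $\log n$. The bound is then $L\sqrt{nh}$ up to such a power, and $\sqrt h\ge(\Lambda\sqrt n)^{1/(2r+1)}$. □

## 5 Concluding Remarks

For odd $r$ and $L\le n^{1/10}$, Theorems 1 and 10 determine the worst case number of iterations under the best possible stepsizes, up to a power of $\log n$. A constant stepsize is therefore essentially optimal in the worst case. No line search, neighborhood or change of scaling improves the exponents.

For even $r$, our bounds exceed $\sqrt n\,L$ by a power of $n$ but do not meet the upper bound. The difficulty is visible at $r=2$. The leading coefficient of $E[f]$ is $f'f''$, the derivative of $(f')^2/2$, so it cannot keep one sign along an oscillation. Our comb cancels this term and uses the next one. The exact exponent for the second order algorithm lies between $3/5$ and $3/4$, and we leave it open.

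The proofs use a common primal and dual stepsize, which preserves the relation $S=X^\sharp$. They do not cover separate stepsizes or centering parameters close to 1. Nor do they cover methods that change the right hand side of (4), such as those of Peng, Roos and Terlaky [12] and of Ai and Zhang [1], which attain or nearly attain the short step bound.

We also do not prove Theorem 10 for LP. The off-diagonal entry $\delta w$ of a fold keeps its shape nearly fixed however small its determinant becomes. A polyhedral block has no such entry, so a corresponding result for LP would need a different construction.

## References

[1] W. Ai and S. Zhang, An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP, SIAM J. Optim. 16 (2005) 400–417.

[2] X. Allamigeon, S. Gaubert and N. Vandame, No self-concordant barrier interior point method is strongly polynomial, arXiv:2201.02186 (2022).

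[3] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, Math. Oper. Res. 26 (2001) 193–205.

[4] E. de Klerk, C. Roos and T. Terlaky, Polynomial primal-dual affine scaling algorithms in semidefinite programming, J. Comb. Optim. 2 (1998) 51–69.

[5] A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, Math. Program. 113 (2008) 1–14.

[6] P.-F. Hung and Y. Ye, An asymptotical $O(\sqrt nL)$-iteration path-following linear programming algorithm that uses wide neighborhoods, SIAM J. Optim. 6 (1996) 570–586.

[7] R. D. C. Monteiro, I. Adler and M. G. C. Resende, A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension, Math. Oper. Res. 15 (1990) 191–214.

[8] R. D. C. Monteiro and Y. Zhang, A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming, Math. Program. 81 (1998) 281–299.

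[9] M. Muramatsu, Affine scaling algorithm fails for semidefinite programming, RIMS Kôkyûroku 1004 (1997) 128–137; Math. Program. 83 (1998) 393–406.

[10] M. Muramatsu and R. J. Vanderbei, Primal-dual affine-scaling algorithms fail for semidefinite programming, Math. Oper. Res. 24 (1999) 149–175.

[11] Yu. E. Nesterov and M. J. Todd, Primal-dual interior-point methods for self-scaled cones, SIAM J. Optim. 8 (1998) 324–364.

[12] J. Peng, C. Roos and T. Terlaky, Self-regular functions and new search directions for linear and semidefinite optimization, Math. Program. 93 (2002) 129–171.

[13] M. J. D. Powell, On the number of iterations of Karmarkar's algorithm for linear programming, Math. Program. 62 (1993) 153–197.

[14] X. Qian, L.-Z. Liao and J. Sun, A strategy of global convergence for the affine scaling algorithm for convex semidefinite programming, Math. Program. 179 (2020) 1–19.

[15] M. J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, Ann. Oper. Res. 62 (1996) 233–252.

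[16] L. N. Trefethen and J. A. C. Weideman, The exponentially convergent trapezoidal rule, SIAM Rev. 56 (2014) 385–458.
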